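\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CM}{\mathcal{CM}}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Differences of Buhmann covariance functions and their exact range of positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Buhmann functions $h_{\mu,\nu}$ of generalized Wendland type, with $\nu>1/2$. Porcu, Zastavnyi and Bevilacqua asked when $\beta_2^\varepsilon h_{\mu,\nu}(\cdot/\beta_2)-\beta_1^\varepsilon h_{\mu,\nu}(\cdot/\beta_1)$ is positive definite on $\R^m$ for all $\beta_2>\beta_1>0$, and they settled the case $\varepsilon=2\nu-1$. We treat every $\varepsilon$. With $n=(m-1)/2+\nu$, the conditions are $\mu\ge n+1$ and $\varepsilon\ge 2\nu-1+\delta_*(n,\mu)$, where $\delta_*$ vanishes exactly when $\mu\ge n+3$. For $\mu=n+1$ we prove that $\delta_*=n2^{1-n}$, except when $1<n<2$; in that case $\delta_*$ is larger and is the first positive local maximum of an explicit function. For $n+1<\mu<n+3$ we give a necessary and sufficient test on two bounded intervals, and a formula for $\delta_*$ whose relative error decays exponentially as $n/(n+3-\mu)\to\infty$. As a consequence, a criterion of Zastavnyi and Trigub for the complete monotonicity of $(a+x^2)x^{-N}(1+x^2)^{-N}$, known for $N=1,2,3$, holds for every positive integer $N$.
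\end{abstract}

\section{Introduction}

Kriging and kernel interpolation both lead to linear systems built from a positive definite function. Those systems are sparse when the function has compact support, which explains the popularity of the functions of Wendland \cite{Wen} and of the wider class of Buhmann \cite{Buh,Z06} in numerical analysis and in spatial statistics.

Porcu, Zastavnyi and Bevilacqua \cite{PZB} studied weighted differences of two such functions with different supports. The weights depend on an exponent $\varepsilon$, and for one value of $\varepsilon$ the difference gains smoothness at the origin. Positive definiteness of all these differences means that the weighted spectral density increases with the radius of the support. This property is also used in likelihood estimation under fixed domain asymptotics \cite{BFFP,FPBK}.

The main theorem of \cite{PZB} is sharp at the smallest possible $\varepsilon$. For larger $\varepsilon$ it gives sufficient conditions only. Further sufficient conditions can be drawn from the work of Cho and Chung \cite{CC} on ${}_2F_3$ functions. Here we obtain conditions that are necessary and sufficient. At the smallest admissible shape parameter, the excess of $\varepsilon$ over its minimal value must be of the order of the dimension in \cite{PZB}, and at least $1$ in \cite{CC}. The exact excess turns out to decay exponentially with the dimension.

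Throughout, $\Phi_m$ is the set of continuous $\varphi:[0,\infty)\to\R$ for which $\varphi(\|\cdot\|)$ is positive definite on $\R^m$, and $\CM$ is the set of completely monotone functions on $(0,\infty)$. A prime denotes $d/dt$, and a dot denotes $t\,d/dt$.

The paper is organized as follows. Section 2 recalls the functions, their transforms and the problem. Section 3 contains the solution. Section 4 compares it with earlier work.

\section{Buhmann functions. Statement of the problem}

\subsection{The class and its Fourier and Laplace transforms}

Let $m\in\N$, $\mu>0$, $\nu>1/2$ and $\mu+\nu>1$. We work with the continuous functions
\[
h_{\mu,\nu}(x)=\int_{|x|}^1(s^2-x^2)^{\nu-1}(1-s)^{\mu-1}\,{\rm d}s\quad(|x|<1),\qquad h_{\mu,\nu}(x)=0\quad(|x|\ge1).
\]
Up to constants, they are the Askey functions for $\nu=1$ and the Wendland functions for integer $\nu$. We set
\[
n=\frac{m-1}{2}+\nu,\qquad \gamma=\mu-n-1,\qquad \kappa=2n(\mu-1)(\mu-2),\qquad C=\frac{2^{1-n}\Gamma(\mu)}{\Gamma(n)}.
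\]
Thus $n>1/2$, although some statements below are proved for all $n>0$. For $b>0$ and $a+2b>0$, let
\[
g_{a,b}(t)=\sum_{k=0}^\infty\frac{(-1)^k(b)_k}{k!}\,\frac{t^{a+2b+2k-1}}{\Gamma(a+2b+2k)},\qquad t>0.
\]
Its Laplace transform is $x^{-a}(1+x^2)^{-b}$. The central object is
\begin{equation}\label{G}
G(t)=\Gamma(\mu)t^{1-\mu}g_{\mu,n}(t)=\frac{\Gamma(\mu)\,t^{2n}}{\Gamma(\mu+2n)}\,{}_1F_2\Big(n;n+\frac\mu2,n+\frac{\mu+1}2;-\frac{t^2}4\Big).
\end{equation}
The Fourier transform of $h_{\mu,\nu}(\|\cdot\|)$ in $\R^m$, at a frequency of norm $t$, is a positive multiple of $t^{-2n}G(t)$ \cite{Z06,PZB}. The series gives
\begin{equation}\label{Gdot}
\dot G(t)=2n\Gamma(\mu)t^{1-\mu}g_{\mu-2,n+1}(t).
\end{equation}
We shall use the following known facts.
\begin{enumerate}
\item[(F1)] If $b>0$ and $a\ge\max\{1,b\}$, then $g_{a,b}\ge0$ \cite{FI,Moak}.
\item[(F2)] We have $g_{a+h,b}(t)=\Gamma(h)^{-1}\int_0^t(t-s)^{h-1}g_{a,b}(s)\,{\rm d}s$ for $h>0$, and $g_{a,b}'=g_{a-1,b}$ for $a+2b>1$. Also, $g_{0,b}$ is a positive multiple of $t^{b-1/2}J_{b-1/2}(t)$. These identities follow from the series.
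\item[(F3)] For $\lambda>-1$, the positive zeros of $J_\lambda$ satisfy $\sum_k j_{\lambda,k}^{-6}=[32(\lambda+1)^3(\lambda+2)(\lambda+3)]^{-1}$ \cite[\S15.51]{Watson}.
\end{enumerate}
The next expansion is classical for fixed parameters. We need its uniformity as well.

\begin{lemma}\label{asy}
For fixed $a,b$, as $t\to\infty$,
\[
g_{a,b}(t)=t^{a-1}\Big(\frac1{\Gamma(a)}+O(t^{-1})\Big)+\frac{2^{1-b}t^{b-1}}{\Gamma(b)}\Big(\cos\Big(t-\frac{\pi(a+b)}2\Big)+O(t^{-1})\Big).
\]
If $M\ge1$, $a,b\in[1/2,M]$ and $t\ge2M^2$, the two error terms are $O(M^2/(t\,\Gamma(a)))$ and $O(M^2/t)$ respectively, with absolute constants.
\end{lemma}

\begin{pf}
By Hankel's formula for $1/\Gamma$, the function $2\pi i\,g_{a,b}(t)$ is the integral of $e^{xt}x^{-a}(x-i)^{-b}(x+i)^{-b}$ along a loop around the three horizontal cuts that run to the left from $0$ and $\pm i$. Split this loop into three. Each part is a multiple of
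\[
I=\frac1{2\pi i}\int_{-\infty}^{(0+)}e^{zt}z^{-c}\chi(z)\,{\rm d}z.
\]
At $0$ we have $c=a$ and $\chi(z)=(1+z^2)^{-b}$. At $\pm i$ we have $c=b$ and $\chi(z)=(1\mp iz)^{-a}(1\mp iz/2)^{-b}$, and the multiplier is $2^{-b}e^{\pm i(t-\pi(a+b)/2)}$. Watson's lemma for loop integrals \cite[Ch.~4]{Olver} gives $I=t^{c-1}(1/\Gamma(c)+O(1/t))$, which is the first claim.

For the second, let the loop consist of the circle $|z|=c/t$ and the two sides of $(-\infty,-c/t]$. We have $\chi'=O(M)$ on the disc $|z|\le1/(2M)$ and on the negative axis, so $\chi(z)-1=O(M|z|)$ on the loop. Therefore
\[
\Big|I-\frac{t^{c-1}}{\Gamma(c)}\Big|\le O(M)\,t^{c-2}\Big(c^{2-c}\int_{-\pi}^\pi e^{c\cos s}\,{\rm d}s+\int_c^\infty e^{-s}s^{1-c}\,{\rm d}s\Big).
\]
The first integral is $O(e^cc^{-1/2})$, and the second is at most $c^{-c}$. By Stirling's formula the bracket is $O(c/\Gamma(c))$.
\end{pf}

In particular, for fixed $n,\mu>0$ and with $\vartheta=\pi(\mu+n-1)/2$,
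\begin{equation}\label{asG}
G=1+O(t^{-1})+O(t^{-1-\gamma}),\qquad \dot G=Ct^{-\gamma}\big(\cos(t-\vartheta)+O(t^{-1})\big)+O(t^{-2}).
\end{equation}

\subsection{Statement of the problem}

\begin{problem}[\cite{PZB}]\label{prob}
\rm Find all $(\varepsilon,\mu,\nu)$, with $\varepsilon>0$, such that
\begin{equation}\label{strong}
\beta_2^\varepsilon\,h_{\mu,\nu}(\cdot/\beta_2)-\beta_1^\varepsilon\,h_{\mu,\nu}(\cdot/\beta_1)\in\Phi_m\qquad\text{for all }\beta_2>\beta_1>0.
\end{equation}
\end{problem}

Put
\[
\delta=\varepsilon-2\nu+1,\qquad u=\delta G+\dot G.
\]
Since $\varepsilon+m=\delta+2n$, Bochner's theorem shows that \eqref{strong} holds if and only if $t^\delta G(t)$ is nondecreasing, that is, if and only if $u\ge0$ on $(0,\infty)$ \cite[Proposition 1]{PZB}. By \eqref{G}, \eqref{Gdot} and Bernstein's theorem, for all $n,\mu>0$,
\begin{equation}\label{cm}
u\ge0\ \text{ on }(0,\infty)\quad\Longleftrightarrow\quad\frac{\delta+(\delta+2n)x^2}{x^\mu(1+x^2)^{n+1}}\in\CM.
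\end{equation}

\section{Structure of the solution}

\subsection{The threshold}

If $\mu\ge n+1$, then $\mu>\max\{1,n\}$, so $G>0$ by (F1) and (F2). We may then define
\[
Q(t)=-\frac{tG'(t)}{G(t)},\qquad \delta_*(n,\mu)=\sup_{t>0}Q(t).
\]

\begin{prop}\label{thr}
Let $n,\mu>0$.
\begin{enumerate}
\item If $\mu<n+1$, then $u$ changes sign for every $\delta\in\R$.
\item If $\mu\ge n+1$, then $u\ge0$ on $(0,\infty)$ if and only if $\delta\ge\delta_*(n,\mu)$. The threshold is finite, strictly decreasing in $\mu$ on $[n+1,n+3]$, and zero for $\mu\ge n+3$.
\item We have $\delta_*(n,n+1)\ge n2^{1-n}$.
\end{enumerate}
\end{prop}

\begin{pf}
If $\gamma<0$, then \eqref{asG} gives $t^\gamma u=C\cos(t-\vartheta)+o(1)$, which proves 1.

If $\gamma\ge0$, then $u=(\delta-Q)G$. Also, $Q(0+)=-2n$ and $Q$ is bounded at infinity, so $\delta_*$ is finite. For $\gamma\ge2$ we have $Q\le0$ by \eqref{Gdot} and (F1), and $Q\to0$; hence $\delta_*=0$. For $0\le\gamma<2$ we have $t^\gamma Q=-C\cos(t-\vartheta)+o(1)$, so $\delta_*>0$. When $\gamma=0$ the same expansion gives $\delta_*\ge C=n2^{1-n}$.

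Finally, let $0\le\gamma<2$, $h>0$ and $\delta=\delta_*(n,\mu)$. Displaying the dependence on $\mu$, we get from (F2)
\[
u_{\mu+h}(t)=\frac{\Gamma(\mu+h)}{\Gamma(\mu)\Gamma(h)}\int_0^1s^{\mu-1}(1-s)^{h-1}u_\mu(st)\,{\rm d}s>0.
\]
So $Q_{\mu+h}<\delta$ everywhere. As $Q_{\mu+h}$ tends to $-2n$ at zero and to $0$ at infinity, its supremum is smaller than $\delta$.
\end{pf}

The substance of Problem \ref{prob} is thus the determination of $\delta_*$. We begin with the smallest admissible $\mu$, and return to $n+1<\mu<n+3$ in Section 3.4.

\begin{theorem}\label{main}
Condition \eqref{strong} holds if and only if $\mu\ge n+1$ and $\varepsilon\ge2\nu-1+\delta_*(n,\mu)$. For $\mu=n+1$ the threshold is as follows.
\begin{enumerate}
\item If $0<n\le1$ or $n\ge2$, then $\delta_*(n,n+1)=n2^{1-n}$.
\item If $1<n<2$, then $n2^{1-n}<\delta_*(n,n+1)<n$, and $\delta_*(n,n+1)$ is the value of $Q$ at its first local maximum with positive value.
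\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For real $N>1$ there is a number $a_N$ such that $(a+x^2)x^{-N}(1+x^2)^{-N}\in\CM$ if and only if $a\ge a_N$. If $N\le2$ or $N\ge3$, then $a_N=1/(2^{N-1}+1)$. If $2<N<3$, then $1/(2^{N-1}+1)<a_N<1/3$.
\end{corollary}

\begin{pf}
For $a<1$, apply \eqref{cm}, Proposition \ref{thr} and Theorem \ref{main} with $n=N-1$, $\mu=N$ and $a=\delta/(\delta+2n)$. Increasing $a$ adds a positive multiple of $x^{-N}(1+x^2)^{-N}$, which is in $\CM$ by (F1). This covers $a\ge1$.
\end{pf}

\subsection{A quadratic identity}

Assume from now on that $\gamma\ge0$ and $\delta\ge0$. Let $P(s)=(s-2n)(s+\mu-1)(s+\mu-2)$. Comparison of coefficients in \eqref{G} shows that $P(t\,d/dt)G+t^2\dot G=0$. Write $P(s-\delta)=s^3+As^2+Bs-K$, so that
\[
A=2\gamma-1-3\delta,\qquad B=P'(-\delta),\qquad K=(2n+\delta)(\mu-1-\delta)(\mu-2-\delta),
\]
and put
\[
Y=t^\delta G,\qquad v=\dot Y=t^\delta u,\qquad W=\delta t^2+K,\qquad \omega=\frac{\dot W}{W}=\frac{2\delta t^2}{W}.
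\]
Then $Y>0$, the function $v$ is analytic on $(0,\infty)$ and positive near zero, and
\begin{equation}\label{ode}
\ddot v+A\dot v+(t^2+B)v=WY.
\end{equation}
We exclude zeros of $v$ with a quadratic form that is nonpositive at each of them. This is an adaptation of Sonin's method \cite[\S7.31]{Szego} and of Mammana's identity for third order equations \cite{Mam,Gregus}.

\begin{lemma}\label{id}
On an interval where $W>0$, let $\alpha$ be smooth and let $\sigma>0$ satisfy $\dot\sigma=\alpha\sigma$. Define
\begin{gather*}
H=\dot v+\alpha v,\qquad D=t^2+B-\dot\alpha+\alpha(\alpha-A),\\
E=2WYv-H^2-Dv^2,\qquad S=\sigma E/W.
\end{gather*}
Then
\begin{equation}\label{Sdot}
\dot S=\frac\sigma W\big[(\omega+2A-3\alpha)H^2+\rho v^2\big],\qquad \rho=2W-\dot D+(\omega+\alpha)D.
\end{equation}
At a zero of $v$ we have $E=-\dot v^2\le0$. Where $v\ne0$, put $y=\dot v/v$, $Z=(y+A-\alpha+1)/t$ and $q=1+B-A^2+3\alpha(A-\alpha)+3\dot\alpha$. Then
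\begin{equation}\label{ric}
E/v^2=2\dot y+(y+A-\alpha)^2+t^2+q-1-2\dot\alpha=t^2(2Z'+Z^2+1)+q.
\end{equation}
\end{lemma}

\begin{pf}
We have $\dot Y=v$ and $\dot v=H-\alpha v$, and \eqref{ode} gives $\dot H=WY+(\alpha-A)H-Dv$. Hence
\[
\dot E=2(\omega-\alpha)WYv-2(\alpha-A)H^2+(2W-\dot D+2\alpha D)v^2.
\]
Subtracting $(\omega-\alpha)E$ yields \eqref{Sdot}. For \eqref{ric}, substitute $WY=v(\dot y+y^2+Ay+t^2+B)$ into $E$, and use $\dot y=t^2Z'+tZ+\dot\alpha$.
\end{pf}

We use two choices of $\alpha$. The \emph{first choice} is
\[
\alpha=(\omega+2A)/3,\qquad \sigma=t^{2A/3}W^{1/3}.
\]
It removes the term $H^2$, so that $\dot S=\sigma\rho v^2/W$. Since $\dot\omega=\omega(2-\omega)$, we find $D=t^2+B+[4\omega^2+(A-6)\omega-2A^2]/9$ and
\begin{gather}
\rho=\tfrac43(\gamma+\omega-2)t^2+R(\omega),\label{rho}\\
R(w)=2K+\tfrac23B(2w+A)+\tfrac1{27}\big[40w^3+15(A-6)w^2-6(A^2+3A-6)w-4A^3\big].\nonumber
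\end{gather}
If $\delta>0$, we also have $(2-\omega)t^2=K\omega/\delta$.

\begin{lemma}\label{first}
Let $n>1/2$, $0\le\gamma<2$ and $0\le\delta\le2$, and make the first choice.
\begin{enumerate}
\item If $K>0$, then $S(0+)=0$. If in addition $n\ge2$, then $\rho(0+)=R(0)>0$.
\item If $\gamma,\delta>0$, then $\rho\to+\infty$ as $t\to\infty$. On $\{t>0:W>0\}$, the function $\rho$ has at most three zeros, and at most two when $K\le0$.
\item Let $I\subset[2\mu,\infty)$ be an open interval of length $4\pi$ on which $W>0$, $\omega\le8/3$ and $v\ge0$. Then $S\ge0$ at some point of $I$.
\end{enumerate}
\end{lemma}

\begin{pf}
1. Near zero, $Y$, $v$ and $H$ are $O(t^{2n+\delta})$. So $S=O(t^{4n+(4\gamma-2)/3})\to0$. Moreover,
\[
R(0)=2K+\tfrac23AB-\tfrac4{27}A^3=-2P\big(-\tfrac A3-\delta\big)=-2P\big(\tfrac{1-2\gamma}3\big).
\]
For $n\ge2$, the point $(1-2\gamma)/3$ lies between the two largest roots $2-\mu$ and $2n$ of $P$, where $P<0$.

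2. The limit is clear from \eqref{rho}. If $K=0$, then $\omega=2$ and $\rho$ is strictly increasing. Otherwise $\omega$ is strictly monotone in $t$, and
\[
\rho=\frac{4\gamma K}{3\delta}\,\frac{\omega}{2-\omega}-\frac{4K}{3\delta}\,\omega+R(\omega).
\]
If $K>0$, then $0<\omega<2$ and the third derivative of this expression in $\omega$ is positive. If $K<0$, then $\omega>2$ and the second derivative is positive, because $R''(\omega)>30(A+10)/27$ and $A\ge-7$. Rolle's theorem gives both bounds.

3. Here $q=1+B-A^2/3+\omega(2-A/3)-4\omega^2/3$. In terms of the differences of the roots of $P$,
\[
A^2/3-B=\tfrac16\big[(2n+\mu-1)^2+(2n+\mu-2)^2+1\big]\le3(\mu-1)^2+\tfrac16.
\]
Since $A<3$, $0\le\omega\le8/3$ and $\mu>3/2$, we get $q\ge-3(\mu-1)^2-6\ge-3\mu^2$. A zero of $v$ in $I$ is a multiple zero, and $S=0$ there. So we may assume $v>0$ on $I$. If $S<0$ throughout $I$, then \eqref{ric} gives $2Z'+Z^2+1/4<0$, that is, $(\arctan2Z)'<-1/4$. This is impossible on an interval of length $4\pi$.
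\end{pf}

The \emph{second choice} is used only for $\gamma=0$. It is $\alpha=-2\delta$, $\sigma=t^{-2\delta}$. With $b_0=n(3n-1)$, we then have $\kappa=2n^2(n-1)$ and
\begin{equation}\label{crit}
A=-1-3\delta,\qquad B=3\delta^2+2\delta-b_0,\qquad K=\delta^3+\delta^2-b_0\delta+\kappa.
\end{equation}
It follows that $D=t^2+\delta^2-b_0$, $q=2\delta-b_0$ and $\omega+2A-3\alpha=-2K/W$. Also, $\rho=2(W-t^2)(W-\delta D)/W$ and $W-\delta D=\delta^2+\kappa$. Thus
\begin{equation}\label{second}
\dot S=\frac{2t^{-2\delta}}{W^2}\Big[-KH^2+(\delta^2+\kappa)\big((\delta-1)t^2+K\big)v^2\Big].
\end{equation}

\subsection{Proof of Theorem \ref{main}}

The first sentence of the theorem follows from Proposition \ref{thr}. Let $\mu=n+1$, so that $C=n2^{1-n}$, and let $\delta>0$. By \eqref{Gdot}, (F2) and Lemma \ref{asy}, as $t\to\infty$,
\[
G\to1,\qquad u=\delta+C\cos(t-\vartheta)+o(1),\qquad u'=-C\sin(t-\vartheta)+o(1).
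\]
For either choice of $\alpha$, we obtain $t^{-2\delta-2}E=2\delta u-u'^2-u^2+o(1)\to\delta^2-C^2$. In both cases $t^{2\delta+2}\sigma/W$ has a finite positive limit. Consequently
\begin{equation}\label{Sinf}
S(\infty)\ \text{ is a positive multiple of }\ \delta^2-C^2.
\end{equation}
In view of Proposition \ref{thr}, assertion 1 will follow once we show that $v\ge0$ for $\delta=C$.

\medskip\noindent\emph{Case $n>2$.} Take $\delta=C$. Then $\delta<1$ and $K>0$, and $\omega$ increases from $0$ to $2$. With the first choice, $\rho=\widetilde R(\omega)$, where $\widetilde R(w)=R(w)-4Kw/(3\delta)$ is a cubic with positive leading coefficient. We have $\widetilde R(0)>0$ by Lemma \ref{first}. Since $R(2)=2K+\frac23(A+4)B-\frac4{27}(A+4)(A+1)(A-2)$, we have
\[
\widetilde R(2)=2K\Big(1-\frac4{3\delta}\Big)+2(1-\delta)B-4\delta(1-\delta^2)<0,
\]
because $B<0$ by \eqref{crit}. So $\widetilde R$ has exactly one root in each of $(-\infty,0)$, $(0,2)$ and $(2,\infty)$. Hence $S$ first increases strictly and then decreases strictly. It tends to $0$ at both ends, by Lemma \ref{first} and \eqref{Sinf}. Thus $S>0$ on $(0,\infty)$, the function $v$ has no zero, and $v>0$.

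\medskip\noindent\emph{Case $0<n<1$.} Take $\delta=C$ and put $p=1-n$. Then $n<\delta=(1-p)2^p<1$, so $K>0$. Moreover, $\delta^2+\kappa=n^2(4^p-2p)>0$. By \eqref{second}, the function $S$ of the second choice decreases strictly for $t^2\ge K/(1-\delta)$. Its limit is $0$, so $v$ has no zero in that range.

Next, $\delta-n=n(2^p-1)$ is at most $np\le1/4$. It is also at most $\delta p\log2<0.7p$, whence $1-\delta=p-(\delta-n)>0.3p$. Therefore
\[
\frac K{1-\delta}=(2n+\delta)\,\frac{\delta-n}{1-\delta}\,(1+\delta-n)<(2n+1)\cdot\frac73\cdot\frac54<9n+3.
\]
The series of $v$ alternates and starts with a positive term. With $r=2n+\delta>3n$, the ratio of the moduli of its terms of index $k+1$ and $k$ is
\[
\frac{r+2k+2}{r+2k}\cdot\frac{(n+k)\,t^2}{(k+1)(3n+2k+1)(3n+2k+2)}<\frac{(n+k)\,t^2}{(k+1)(3n+2k)(3n+2k+1)},
\]
and the right side is at most $t^2/(9n+3)$. So $v>0$ for $t^2\le9n+3$, and hence for all $t>0$.

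\medskip\noindent\emph{Cases $n=1$ and $n=2$.} With $\delta=n2^{1-n}$, the value $v(t)$ depends continuously on $n$. So $v\ge0$ by the two previous cases.

\medskip\noindent\emph{Case $1<n<2$.} We use the second choice. The function $f(x)=x2^{1-x}$ satisfies $f(1)=f(2)=1$, $f'(2)=1/2-\log2$, and $f'''>0$ on $[1,2]$. Hermite interpolation at the nodes $1,2,2$ gives
\[
C-1\ge(\log2-\tfrac12)(n-1)(2-n)>(n-1)(2-n)/5.2.
\]
Let $C\le\delta\le n$. Then $\delta>1$, $K\le0$ and $\kappa>0$. By \eqref{crit},
\[
\frac{-K}{\delta-1}=\frac{(n-1)(2-n)(2n+1)}{\delta-1}+b_0-\delta^2-2\delta-2<3n^2+9.4n+0.2.
\]
Let $j$ be the first positive zero of $J_{n+1/2}$. By (F3), $j^2>(2n+3)[(2n+5)(2n+7)]^{1/3}$. The cube root is concave in $n$, and it exceeds $3.9$ at $n=1$ and $4.6$ at $n=2$. So, for $1<n<2$,
\[
j^2>(2n+3)(0.7n+3.2)>3n^2+9.4n+0.2.
\]
Thus $(\delta-1)t^2+K>0$, and hence $W>0$, for $t\ge j$. By \eqref{second}, $S$ increases strictly on $[j,\infty)$. On $(0,j]$ we have $Q<0$, by \eqref{Gdot} and (F2).

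First take $\delta=n$. Then $K=0$, so $S$ increases strictly on all of $(0,\infty)$, and $S=O(t^{4n-2})$ at zero. Hence $S>0$ and $v>0$, which means that $Q<n$ everywhere.

Now let $t_1$ be the first point of local maximum of $Q$ in $(j,\infty)$; it exists because $Q$ is analytic and oscillates. Take $\delta=\max\{C,Q(t_1)\}<n$. We claim that $E(t_1)\ge0$. If $Q(t_1)=\delta$, then $v=(\delta-Q)Y$ has a multiple zero at $t_1$, and $E(t_1)=0$. Otherwise $y=\delta-Q-\dot Q/(\delta-Q)$ near $t_1$, so $\dot y(t_1)=-\ddot Q(t_1)/(\delta-Q(t_1))\ge0$. Then \eqref{ric} gives $E/v^2\ge t_1^2+2\delta-1-b_0>0$ at $t_1$, since $j^2>b_0$. This proves the claim.

It follows that $S>0$ on $(t_1,\infty)$ and that $S(\infty)>0$. By \eqref{Sinf} we have $\delta>C$, so $\delta=Q(t_1)$. Furthermore, $v$ has no zero beyond $t_1$ and is positive for large $t$, so $Q<\delta$ on $(t_1,\infty)$. Finally, $Q<0$ on $(0,j]$, and $Q$ has no local maximum in $(j,t_1)$. Hence $\delta_*=Q(t_1)\in(C,n)$. \hfill$\blacksquare$

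\subsection{The range $n+1<\mu<n+3$}

In this subsection $n>1/2$, $0<\gamma<2$, and we use the first choice of $\alpha$. For $\delta>0$, let $T$ be the largest point of $\{t>0:W>0\}$ at which the rational function \eqref{rho} changes sign, with $T=0$ if there is none. As $W^3\rho$ is a quartic polynomial in $t^2$, the number $T$ is found by solving an explicit quartic equation. It can be arbitrarily large, but the total length of the test set below does not depend on it.

\begin{theorem}\label{test}
Let $n>1/2$ and $n+1<\mu<n+3$.
\begin{enumerate}
\item Let $\delta=\varepsilon-2\nu+1>0$. Condition \eqref{strong} holds if and only if $Q(t)\le\delta$ for all $t>0$ such that
\[
t\le4\mu+8\pi\qquad\text{or}\qquad|t-T|\le4\pi.
\]
\item Let $n\ge2$, and let $d_1,d_2,\ldots$ be the positive values of $Q$ at its successive local maxima. If $k$ is the first index with $d_{k+1}\le d_k$, then $\delta_*(n,\mu)=d_k$.
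\end{enumerate}
\end{theorem}

\begin{pf}
1. Only sufficiency needs proof. Proposition \ref{thr} and Theorem \ref{main} give $\delta_*<2$, so we may assume $\delta\le2$. Suppose that $v\ge0$ on the test set, and put $a_0=4\mu+4\pi$.

We first show that $W>0$ and $\omega\le8/3$ on $[a_0,\infty)$. This is clear if $K\ge0$. If $K<0$, put $t_0=\sqrt{-K/\delta}$. Then $\omega=2t^2/(t^2-t_0^2)$, and it suffices to prove that $t_0<2\mu+2\pi$. Suppose not. Then the right side of \eqref{ode} is negative on $I=(2\mu,2\mu+2\pi)$. A zero of $v$ in $I$ would have $\dot v=0$ and $\ddot v<0$, so $v>0$ on $I$. With $X=(\dot v/v+(A+1)/2)/t$, equation \eqref{ode} gives
\[
t^2(X'+X^2+1)+B+(1-A^2)/4<0\quad\text{on }I.
\]
Since $K<0$, we have $p:=\mu-1-\delta\in(0,1)$ and $r:=2n+\delta<3(\mu-1)$. The roots of $P(s-\delta)$ are $r$, $-p$ and $1-p$, whence
\[
B+(1-A^2)/4=-r(r+4p-2)/4\ge-9\mu^2/4.
\]
So $X'+X^2+1/4<0$, that is, $(\arctan2X)'<-1/2$, on an interval of length $2\pi$. This is a contradiction.

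Put $T_1=\max\{T,a_0\}$. By Lemma \ref{first}, $S$ is nonnegative at a point of $(T_1,T_1+4\pi)$ and increases strictly on $(T_1,\infty)$. So $v$ has no zero beyond that point, and $v\ge0$ on $(T_1,\infty)$. If $T\le a_0+8\pi$, the test set contains $(0,T_1]$ and we are done.

If $T>a_0+8\pi$, Lemma \ref{first} provides $a\in(a_0,a_0+4\pi)$ and $b\in(T-4\pi,T)$ with $S(a)\ge0$ and $S(b)\ge0$. Suppose that $S(x)\le0$ for some $x\in(a,b)$. Then $\rho$ is negative somewhere in $(a,x)$ and positive somewhere in $(x,b)$. It is also negative just to the left of $T$, and positive for large $t$. So $\rho$ has three zeros in $(a,\infty)$, which forces $K>0$. But then $S(0+)=0\le S(a)$, so $\rho$ is positive somewhere in $(0,a)$ and has a fourth zero. This contradicts Lemma \ref{first}. Hence $S>0$ on $(a,b)$, and $v$ has no zero there. Since $v\ge0$ near $a$, we conclude that $v\ge0$ on $(0,\infty)$.

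2. By \eqref{asG}, the sequence $(d_i)$ is infinite and tends to zero, so $k$ exists. Let $\delta=d_{k+1}$, attained at $x$. Then $\delta\le\delta_*<n2^{1-n}\le1<\mu-2$, so $K>0$. The function $v$ has a multiple zero at $x$, so $S(x)=0$. As $d_k\ge\delta$, it also has a zero $s<x$.

Suppose that $d_l\ge\delta$ for some $l>k+1$. Then $v$ has a zero $s'>x$ as well. We have $S(0+)=S(x)=0$, $S(s)\le0$ and $S(s')\le0$. So $\rho$ takes a negative, a positive and a negative value in $(0,s)$, $(s,x)$ and $(x,s')$ respectively. By Lemma \ref{first}, $\rho$ is positive near zero and near infinity. It therefore has four zeros, which is impossible. Hence $d_k$ is the largest term of the sequence.
\end{pf}

We close the section with a formula for the size of the threshold. It applies when $n$ is large, and also when $\mu$ is close to $n+3$.

\begin{theorem}\label{size}
Let $n>1/2$ and $n+1<\mu<n+3$, and put
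\[
L=\frac n{n+3-\mu},\qquad \Delta=\Big(1-\frac\gamma2\Big)\,C\,\Big(\frac{\gamma C}{2\kappa}\Big)^{\gamma/(2-\gamma)}.
\]
There are absolute constants $L_0\ge1$ and $c_0$ such that, whenever $L\ge L_0$,
\[
\Big|\frac{\delta_*(n,\mu)}{\Delta}-1\Big|\le c_0\,L\,2^{-L}.
\]
In particular, $\delta_*(n,n+2)=\frac12(n+1)4^{-n}\big(1+O(n2^{-n})\big)$ as $n\to\infty$.
\end{theorem}

\begin{pf}
All implied constants are absolute. Since $L\ge1$, we have $3\le\mu<n+3$. So $\kappa>0$, and $C\le2^{1-n}n(n+1)(n+2)$ is bounded. Apply Lemma \ref{asy} with $M=\mu$ to \eqref{G} and \eqref{Gdot}. It gives $G=1+O(\mu^2/t)$ for $t\ge2\mu^2$, and an absolute constant $c\ge2$ such that
\begin{equation}\label{unif}
\big|Q(t)+\kappa t^{-2}+Ct^{-\gamma}\cos(t-\vartheta)\big|\le\frac{c\mu^2}t\big(\kappa t^{-2}+Ct^{-\gamma}\big),\qquad t\ge c\mu^2.
\end{equation}
Define $\tau_0$ by $\tau_0^{2-\gamma}=\kappa/C=2^n\Gamma(n+1)/\Gamma(\mu-2)$. The convexity of $\log\Gamma$ and the inequality $(\log\Gamma)'(x)\ge\log x-1/x$ yield $\tau_0\ge2^L(\mu-2)/e\ge2^L\mu/9$. As $\mu<7n=7L(2-\gamma)$,
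\begin{equation}\label{eta}
\eta:=2c\mu^2/\tau_0\le126\,c\,(2-\gamma)L2^{-L}.
\end{equation}

We claim that $Q<0$ on $(0,\tau_0/2]$ if $L_0$ is large. Let $t_1=20c\mu^2=10\eta\tau_0$. For large $L_0$ we have $t_1/\tau_0\le2^{-L/2}$ and $t_1+4\pi<\tau_0/2$. On $[t_1,\tau_0/2]$, inequality \eqref{unif} gives
\[
Q(t)\le-\kappa t^{-3}\big(\ell(t)-2c\mu^2\big),\qquad \ell(t)=t\big(1-(t/\tau_0)^{2-\gamma}\big).
\]
The function $\ell$ is concave. At the left endpoint, $\ell(t_1)\ge t_1(1-2^{-n/2})>t_1/10=2c\mu^2$. At the right endpoint, $\ell(\tau_0/2)\ge\frac3{16}(2-\gamma)\tau_0>2c\mu^2$ for large $L_0$, by \eqref{eta}. So $Q<0$ on $[t_1,\tau_0/2]$.

To reach $(0,t_1)$, use Lemma \ref{first} with $\delta=0$. Here $v=\dot G$, $W=\kappa$ and $\omega=0$. We get a point $a\in(t_1,t_1+4\pi)$ with $S(a)\ge0=S(0+)$. By \eqref{rho}, $\rho$ is strictly decreasing, so $S$ is first increasing and then decreasing, either part being possibly empty. Therefore $S>0$ on $(0,a)$, and $v>0$ there. The claim follows.

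Now $\Delta$ is the maximum of $Ct^{-\gamma}-\kappa t^{-2}$ over $t>0$. It is attained at $\tau=\tau_0(2/\gamma)^{1/(2-\gamma)}\ge\tau_0$, where $\kappa\tau^{-2}=\frac\gamma2C\tau^{-\gamma}$. For $t\ge\tau_0/2$, inequality \eqref{unif} gives
\[
Q(t)\le(1+\eta)Ct^{-\gamma}-(1-\eta)\kappa t^{-2}\le\Delta\,(1+\eta)^{2/(2-\gamma)}(1-\eta)^{-\gamma/(2-\gamma)}.
\]
At a point $t\in[\tau,\tau+2\pi]$ with $\cos(t-\vartheta)=-1$, it gives
\[
Q(t)\ge C\tau^{-\gamma}\Big(\frac{1-\eta}{(1+2\pi/\tau)^2}-\frac\gamma2(1+\eta)\Big)=\Delta\Big(1+O\Big(\frac\eta{2-\gamma}\Big)\Big).
\]
By \eqref{eta}, both bounds are $\Delta(1+O(L2^{-L}))$. For $\gamma=1$ we have $L=n$ and $\Delta=C^2/(4\kappa)=\frac12(n+1)4^{-n}$.
\end{pf}

\section{Connections with previous literature}

In our notation, Theorem 2 of \cite{PZB} makes three assertions. Condition \eqref{strong} requires $\delta\ge0$. It holds if $\delta\ge0$ and $\mu\ge n+3$, and this bound on $\mu$ is necessary when $\delta=0$. Finally, it holds if $\mu\ge n+1$ and $\delta\ge2^{2-N}n$ for some $N\in\{1,2,3\}$ with $N<n+1$, under a further restriction on $\mu$ when $N>n$. Theorem \ref{main} and Proposition \ref{thr} contain these statements, and they show that the last bound on $\delta$ is never sharp. That bound rests on the criterion of Zastavnyi and Trigub \cite{ZT}, which is the case $N=1,2,3$ of the statement in Corollary \ref{cor}. The cases $n=1,2$ of Theorem \ref{main} are therefore theirs. Corollary \ref{cor} extends their criterion to all integers, and shows that it fails for $2<N<3$.

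Zastavnyi \cite{Z19} reduced the positive definiteness of such differences, for general functions, to that of a single function. Faouzi, Porcu, Bevilacqua and Kondrashuk \cite{FPBK} studied the normalized difference for the Mat\'ern and Cauchy families and for negative $\varepsilon$. For Wendland functions and $\varepsilon>0$, they retain the assumption $\mu\ge n+3$.

The inequality $u\ge0$ can also be written as
\[
{}_2F_3\Big(n,\,n+1+\frac\delta2;\ n+\frac\delta2,\,n+\frac\mu2,\,n+\frac{\mu+1}2;\,-\frac{t^2}4\Big)\ge0.
\]
Cho and Chung \cite{CC} (see also \cite{CCY}) prove positivity of ${}_2F_3(a_1,a_2;b_1,b_2,b_3;-x^2)$ by Gasper's expansions in squares of Bessel functions. Their regions, valid under restrictions on $(a_1,a_2)$, are Newton polyhedra whose vertices are the permutations of $(a_2,a_1+1/2,2a_1)$ and $(a_1,a_2+1/2,2a_2)$. A comparison of smallest coordinates and of coordinate sums shows that our parameters lie in these polyhedra only if $\delta(\delta+1)\ge n+3-\mu$. For $\mu=n+1$ this means $\delta\ge1$. Table \ref{tab} displays the resulting gaps.

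\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & $\nu$ (for $m=3$) & bound in \cite{PZB} & bound from \cite{CC}, at best & exact threshold\\
\hline
3 & 2 & $3/2$ & 1 & $3/4$\\
4 & 3 & $2$ & 1 & $1/2$\\
6 & 5 & $3$ & 1 & $3/16$\\
10 & 9 & $5$ & 1 & $5/256$\\
\hline
\end{tabular}
\caption{Smallest value of $\varepsilon-2\nu+1$ for which \eqref{strong} is guaranteed when $\mu=n+1$.}\label{tab}
\end{table}

Two limitations should be noted. For $n+1<\mu<n+3$, and for $\mu=n+1$ with $1<n<2$, we characterize $\delta_*$ but do not express it in closed form. Also, our results concern all pairs $\beta_2>\beta_1$ at once, as in Problem \ref{prob}; for a single fixed pair, our conditions are sufficient but need not be necessary.

\end{document}
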